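# How Much Diversity Is Rewarded in Cooperative Multi-Agent Task Allocation?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a task rewards concentrated effort, a team of identical agents can gain by dividing its labor. Amir, Bettini and Prorok proved this for $N$ agents and $M$ tasks: if the task scores are strictly Schur-convex and the team reward is strictly increasing in them, it is never optimal for all $N$ agents to split their effort in the same way. We determine how far the division of labor must go under the same hypotheses. Every optimal allocation has at most $M-1$ agents that split their effort at all, and no two of them have the same main task. It has at most $2M-1$ distinct behaviors and at most $N+\binom M2$ positive efforts. All three bounds are attained, and we characterize exactly which allocations can be optimal. We then quantify the heterogeneity gain, and show that its sign is NP-hard to decide in the case the earlier theorem leaves open. If budgets may differ by a factor $\rho>1$, the sharp bound on the number of splitting agents becomes $(M-1)\lceil\log_2\rho\rceil$. Finally, we give a polynomial-time algorithm that specializes all but $M-1$ agents of any allocation without querying or lowering the reward.

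## 1 Introduction

The designer of a cooperative team must decide how many behaviors it will contain. A single shared policy is cheap to train, a separate policy for each agent is more expressive, and many methods lie in between. Knowing that the fully homogeneous team is suboptimal settles little of this choice. We therefore ask: when a reward favors diversity, what must an optimal team look like?

We use the task allocation model of Amir et al. (2026). Each of $N$ agents divides one unit of effort among $M$ tasks. An inner aggregator $T_j$ scores task $j$, and an outer aggregator $U$ combines the scores. The *heterogeneity gain* $\Delta R$ is the reward lost by requiring all agents to act alike. Their main result, Theorem 3.1 of that paper, assumes that each $T_j$ is strictly Schur-convex and that $U$ is strictly increasing. It concludes that $\Delta R>0$ unless every best homogeneous allocation is *trivial*, meaning that all effort goes to one task. Equivalently, no optimal team consists of $N$ identical *generalists*, that is, agents who work on more than one task.

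**Theoretical Insights.** We keep these hypotheses and strengthen the conclusion. A team is already suboptimal if *two* of its generalists have the same main task, or if it contains *any* $M$ generalists (Theorem 3.1). The earlier theorem excludes an $(M-1)$-dimensional family from the $N(M-1)$-dimensional set of allocations. Ours excludes everything outside a finite union of faces of dimension at most $\binom M2$, however large the team. Our bounds are sharp, and a converse identifies exactly the allocations that these hypotheses allow to be optimal (Theorem 3.2).

This structure gives an exact reduction for computing $\Delta R$ and a lower bound with a sharp leading term (Theorem 3.3). The reduction covers the trivial case left undecided by Amir et al. No efficient general test can decide that case unless P = NP (Theorem 3.4). We also find the exact worst-case number of generalists when budgets are unequal (Theorem 3.5).

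**Algorithmic Specialization.** Our proofs rest on a trade between two agents that concentrates the effort on one task without dispersing it on any other. The trade does not depend on the reward. A suitable sequence of such moves leaves at most $M-1$ generalists after polynomially many steps (Theorem 4.1).

### 1.1 Related Works

**Behavioral Diversity in MARL.** The costs and benefits of parameter sharing in multi-agent reinforcement learning (MARL) are studied by Christianos et al. (2021) and Fu et al. (2022), among others. The closest work to ours is Amir et al. (2026), to whom the model, the heterogeneity gain and its analysis through Schur-convexity are due. Their proof uses the fact that a constant column is majorized by every vector with the same sum, so it applies only to homogeneous allocations. Artis et al. (2026) and Meluso et al. (2026) examine the value of specialists in different models.

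**Division of Labor.** Becker (1991) shows, in a two-sector household model, that at most one member works in both sectors. Pollak (2013) examines the assumptions behind this conclusion. Rueffler et al. (2012) identify accelerating performance functions as a driver of specialization among identical biological modules. Theorem 3.1 gives a conclusion of Becker's type for any number of tasks, assuming only Schur-convexity.

**Task Allocation and Sparse Optima.** Linear allocation problems have optimal solutions with few split items (Lenstra et al., 1990; Bogomolnaia et al., 2016). In our terminology, Lemma 2.5 of Sandomirskiy and Segal-Halevi (2022) says that, for linear task scores, any allocation is weakly Pareto dominated by one whose agent–task support graph is a forest. Such an allocation has at most $N+M-1$ positive entries, and hence at most $M-1$ generalists. Passing to supporting linear functions extends this to *convex* scores, with arbitrary budgets.

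That lemma is false for Schur-convex scores: every optimum may have $N+\binom M2$ positive entries, and with unequal budgets even the bound $M-1$ fails. We borrow the standard cycle cancellation from this literature (Lemma A.2). The new ingredient is a trade that needs no cycle (Lemma A.1).

## 2 Problem Setting

Let $N,M\ge2$. An *allocation* is a non-negative $N\times M$ matrix $A=(r_{ij})$ whose rows sum to $1$. These are the admissible allocations of Amir et al. (2026). Writing $\mathbf a_j$ for column $j$, the team reward is

$$R(A)=U\bigl(T_1(\mathbf a_1),\dots,T_M(\mathbf a_M)\bigr),$$

where $T_j:\mathbb R_{\ge0}^N\to\mathbb R$ and $U:\mathbb R^M\to\mathbb R$ are symmetric and coordinate-wise non-decreasing. We do not assume continuity.

**Homogeneous vs. Heterogeneous Strategies.** An allocation is *homogeneous* if its rows are equal. Let $R_{\rm hom}$ be the supremum of $R$ over homogeneous allocations, $R_{\rm het}$ its supremum over all allocations, and $\Delta R=R_{\rm het}-R_{\rm hom}$. We call $A$ *optimal* if $R(A)=R_{\rm het}$.

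**Specialists and Generalists.** A *piece* is a positive entry of $A$. An agent is a *specialist* if its row has one piece, and a *generalist* otherwise. A *main task* of an agent is a task at which its row is largest. The *roles* of $A$ are its distinct rows.

## 3 Analysis

All proofs are in Appendix A. We write $S_m(x)$ for the sum of the $m$ largest entries of $x$, and $\|\cdot\|^2$ for the sum of squared entries of a vector or matrix.

**Definition 3.1 (Majorization and Schur-Convexity).** For $x,y\in\mathbb R^N$ with equal sums, $x\succ y$ means that $S_m(x)\ge S_m(y)$ for all $m$. A function $T$ is *Schur-convex* if $x\succ y$ implies $T(x)\ge T(y)$. It is *strictly* so if equality occurs only when $x$ is a permutation of $y$.

The hypothesis of Amir et al. is the following.

> **(H)** Each $T_j$ is strictly Schur-convex, and $U$ is strictly increasing in each coordinate.

**Definition 3.2 (Domination).** An allocation $B$ *dominates* $A$, written $B\succeq A$, if $\mathbf b_j\succ\mathbf a_j$ for every $j$. The domination is *strict* if some $\mathbf b_j$ is not a permutation of $\mathbf a_j$. An allocation is *maximal* if no allocation strictly dominates it.

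**Definition 3.3 (Staircase).** An allocation is a *staircase* if:

- **(S1)** whenever $k$ is a main task of a generalist $i$, every other generalist gives $k$ strictly less effort than $i$ does;
- **(S2)** the generalists can be listed as $i_1,\dots,i_g$, with respective main tasks $k_1,\dots,k_g$, so that $r_{i_mk_\ell}=0$ whenever $m<\ell$.

Our main result says that only staircases can be optimal.

**Theorem 3.1 (Specialization via Schur-Convex Inner Aggregators).** *Every allocation is dominated by a maximal allocation, and every maximal allocation is a staircase. Under (H), every optimal allocation is maximal, and therefore:*

1. *it has at most $M-1$ generalists, no two of which share a main task;*
2. *it has at most $2M-1$ roles;*
3. *it has at most $N+\binom M2$ pieces.*

*The same statements hold if all allocations are restricted to have entries in $\frac1K\mathbb Z$, for any positive integer $K$.*

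A non-trivial homogeneous allocation has two generalists with a common main task, so part 1 contains the theorem of Amir et al. Part 1 also covers partial sharing. If the team is divided into groups of at least two agents that act alike, then any such allocation containing a generalist is suboptimal.

The main step is visible in a small example:

$$\begin{pmatrix}\frac12&\frac12&0&0\\[2pt] \frac13&0&\frac13&\frac13\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}\frac23&0&\frac13&0\\[2pt] \frac16&\frac12&0&\frac13\end{pmatrix}.$$

The agents share only task 1, so there is no cycle along which to shift effort. Instead they exchange whole pieces of tasks 2 and 3, which leaves those scores unchanged. They settle the difference in task 1, whose column becomes more concentrated.

The next result shows that (H) implies no further restriction on an optimal allocation.

**Theorem 3.2 (Converse and Sharpness).**

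1. *An allocation $A$ is optimal for some reward satisfying (H) if and only if it is maximal. In that case we can take $U$ to be the sum and each $T_j$ continuous, so that the optimal allocations are exactly those dominating $A$.*
2. *For all $N\ge M-1$, there is such a reward for which every optimal allocation has exactly $M-1$ generalists and $N+\binom M2$ pieces. If $N\ge2M-1$, we can also require exactly $2M-1$ roles.*
3. *Let all tasks share any continuous, strictly increasing, strictly Schur-convex aggregator $T$, and let $N\equiv-1\pmod M$. If $U(y)=\min_jy_j+\eta\sum_jy_j$ with $\eta>0$ small enough, then every optimal allocation has exactly $M-1$ generalists.*

**The Size of the Gain.** For $s\in[0,N]$, let $p(s)=(1,\dots,1,s-\lfloor s\rfloor,0,\dots,0)\in\mathbb R^N$ have sum $s$. It majorizes every vector in $[0,1]^N$ with that sum. Let $\mathbf 1$ be the all-ones vector.

**Theorem 3.3 (Value of the Heterogeneity Gain).** *Let each $T_j$ be Schur-convex, not necessarily strictly.*

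1. *$R_{\rm het}$ is the supremum of $R$ over at most $2\,M!\,(N+1)^{M-1}$ faces of the allocation polytope, each of dimension at most $\binom M2$. These faces do not depend on the reward. For $M=2$,*
$$\Delta R=\sup_{0\le s\le N}U\bigl(T_1(p(s)),T_2(p(N-s))\bigr)-\sup_{0\le c\le1}U\bigl(T_1(c\mathbf 1),T_2((1-c)\mathbf 1)\bigr).$$
2. *Suppose that each $T_j(x)-\mu\|x\|^2$ is Schur-convex and that $U(y)-\lambda\sum_jy_j$ is non-decreasing, where $\lambda,\mu>0$. Then every allocation $A$ satisfies*
$$R_{\rm het}-R(A)\ \ge\ \lambda\mu\bigl[N-\|A\|^2-(M-1)\bigr].$$
*In particular, if a best homogeneous allocation has common row $\mathbf c$, then*
$$\Delta R\ \ge\ \lambda\mu\bigl[N(1-\|\mathbf c\|^2)-(M-1)\bigr].$$
*Whenever $M$ divides $N$, some such reward has $\Delta R=\lambda\mu N(1-\|\mathbf c\|^2)>0$.*

The quantity $N-\|A\|^2=\sum_{i,j}r_{ij}(1-r_{ij})$ measures how far the team is from full specialization. By part 2, it is at most $M-1+\varepsilon/(\lambda\mu)$ for every $\varepsilon$-optimal allocation.

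Part 1 applies even when the best homogeneous allocation is trivial, but its number of faces grows quickly with $M$. There is a computational obstacle to any simple test in that case.

**Theorem 3.4 (Hardness of the Trivial Case).** *Deciding whether $\Delta R>0$ is strongly NP-hard, even when (H) holds, $U$ is the sum, the $T_j$ are explicit piecewise quadratic functions, and the unique best homogeneous allocation is trivial.*

**Unequal Budgets.** Now let row $i$ sum to a prescribed budget $\beta_i$, with all other definitions unchanged. The bound $M-1$ survives exactly up to a budget ratio of two.

**Theorem 3.5 (Specialization with Unequal Budgets).** *Let all budgets lie in $[1,\rho]$, and put $L=\max\{1,\lceil\log_2\rho\rceil\}$. Under (H), every optimal allocation has at most $(M-1)L$ generalists. For every $M\ge2$ and $\rho\ge1$, there are a team with such budgets and a continuous reward satisfying (H) for which every optimal allocation has exactly $(M-1)L$ generalists.*

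## 4 Specialization by Trades

We return to unit budgets. Although the optimal reward is hard to compute, any given allocation can be specialized efficiently. Algorithm 1 works on a block of $M$ generalists until one of them becomes a specialist. Marks stay attached to their pieces when these move or change size.

**Algorithm 1 (Specialization by Trades).** While there are at least $M$ generalists, choose a block of $M$ of them. Run the following phase on the block repeatedly, stopping as soon as it contains a specialist.

1. Clear all marks. Mark one largest piece in each non-zero column of the block.
2. If every row has a mark, draw an arc from each row to the row holding the mark of one of its other tasks. Apply Lemma A.2 to a cycle of these arcs and end the phase.
3. Otherwise let $i$ be the first row without a mark. Let $v$ be its largest piece, in column $k$, and let $i'$ be the row holding the mark of column $k$.
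4. If all pieces of $i'$ outside column $k$ are at most $v$, move them to $i$ in decreasing order for as long as their total $\delta$ stays at most $v$. Move $\delta$ of task $k$ from $i$ to $i'$ and end the phase.
5. Otherwise apply the trade of Lemma A.1, using a piece $u>v$ of $i'$ outside column $k$. End the phase if the number of pieces has dropped, and return to step 2 if it has not.

**Theorem 4.1 (Reward-Independent Specialization).** *Given $A$, Algorithm 1 returns an allocation $B\succeq A$ with at most $M-1$ generalists. It makes $O(NM^5)$ moves, each using $O(M^2)$ additions, subtractions and comparisons. It preserves any common denominator of the entries.*

The single output $B$ is at least as good as $A$ for all rewards with Schur-convex inner aggregators. The algorithm can therefore be used when the reward is unknown or random.

## 5 Discussion

Under (H), an optimal team consists of at most $M$ groups of specialists and at most $M-1$ generalists, each with its own main task. The generalists cannot in general be removed, and no two of them can be given the same behavior without loss. Thus $2M-1$ shared behaviors suffice for a team of any size, and some rewards need all of them. Curvature alone fixes this structure. Whether the best such team beats a trivial allocation can depend on a packing problem, as Theorem 3.4 shows. Appendix B lists limitations and open questions.

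## References

- M. Amir, M. Bettini and A. Prorok. When is diversity rewarded in cooperative multi-agent learning? *ICLR*, 2026. arXiv:2506.09434.
- G. Artis, D. Akarca and J. Achterberg. The principle of maximum heterogeneity optimises productivity in distributed production systems across biology, economics, and computing. arXiv:2604.07602, 2026.
- G. S. Becker. *A Treatise on the Family*, enlarged edition. Harvard University Press, 1991.
- A. Bogomolnaia, H. Moulin, F. Sandomirskiy and E. Yanovskaya. Dividing goods or bads under additive utilities. arXiv:1608.01540, 2016.
- F. Christianos, G. Papoudakis, A. Rahman and S. V. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. *ICML*, 2021.
- W. Fu, C. Yu, Z. Xu, J. Yang and Y. Wu. Revisiting some common practices in cooperative multi-agent reinforcement learning. *ICML*, 2022.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
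- J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.
- A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer, 2011.
- J. Meluso, L. Hébert-Dufresne, C. Riedl and H. O. Gao. Artificial collectives of specialists and generalists excel at different tasks. arXiv:2606.20877, 2026.
- R. A. Pollak. Allocating household time: When does efficiency imply specialization? NBER Working Paper 19178, 2013.
- C. Rueffler, J. Hermisson and G. P. Wagner. Evolution of functional specialization and division of labor. *PNAS* 109, 2012.
- F. Sandomirskiy and E. Segal-Halevi. Efficient fair division with minimal sharing. *Operations Research* 70, 2022. Numbering as in arXiv:1908.01669, version of September 2020.

## A Formal Analysis

We use two standard facts about majorization (Marshall et al., 2011).

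- **(F1)** Appending the same entries to two vectors, or deleting the same entries from both, does not affect whether one majorizes the other. In particular, replacing two entries by a pair with the same sum and no smaller maximum gives a majorizing vector.
- **(F2)** If $x\succ y$, then $\|x\|^2\ge\|y\|^2$, with equality only if $x$ is a permutation of $y$.

### A.1 Proof of Theorem 3.1

We allow arbitrary budgets $\beta_i$ in the two lemmas, since Theorem 3.5 needs them in that form.

**Lemma A.1 (Trade).** *Let $i\ne i'$ be generalists with $\beta_{i'}\le2\beta_i$. Let $k$ be a main task of $i$, and suppose that $r_{i'k}\ge r_{ik}$. Then changing only rows $i$ and $i'$ yields an allocation that strictly dominates $A$.*

*Proof.* Put $v=r_{ik}$ and $h=r_{i'k}\ge v$. Let $u$ be any piece of $i'$ outside column $k$. Call the pieces of $i$ outside column $k$ its *side pieces*. Each is at most $v$, and they total $\beta_i-v$.

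*Case 1: $u\le\beta_i$.* This always holds for equal budgets. Starting from the empty set, collect side pieces one at a time, stopping as soon as their total $\sigma$ satisfies $\sigma\ge u-v$. This is possible because $\beta_i-v\ge u-v$.

Either nothing was collected, or the total before the last piece was below $u-v$. In both cases $\sigma<u$, so $\delta:=u-\sigma\in(0,v]$. Agent $i$ gives $i'$ the collected pieces and an amount $\delta$ of task $k$, and receives the piece $u$. In column $k$, the pair $(h,v)$ becomes $(h+\delta,v-\delta)$.

*Case 2: $u>\beta_i$.* Then $h\le\beta_{i'}-u<\beta_i$, so the side pieces total more than $h-v\ge0$. Collect them until their total $\sigma$ first exceeds $h-v$. Then $\sigma\le h$. Agent $i$ gives $i'$ the collected pieces and receives an amount $\sigma$ of task $k$. In column $k$, the pair $(h,v)$ becomes $(h-\sigma,v+\sigma)$, and $v+\sigma>h$.

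In both cases all entries stay non-negative and both row sums are preserved. The pair in column $k$ keeps its sum, and its maximum strictly increases. In every other column only whole pieces move, so the two entries are unchanged, swapped or merged. By (F1), the new allocation strictly dominates $A$. ∎

**Lemma A.2 (Rotation).** *Let $i_1,\dots,i_q$ be distinct agents and $k_1,\dots,k_q$ distinct tasks, with $q\ge2$ and indices taken modulo $q$. Suppose that $0<r_{i_{m-1}k_m}\le r_{i_mk_m}$ for all $m$. Then an allocation with fewer pieces strictly dominates $A$.*

*Proof.* Let $\delta=\min_mr_{i_{m-1}k_m}$. For every $m$, move $\delta$ of task $k_m$ from $i_{m-1}$ to $i_m$. Each of these agents gains and loses $\delta$. In each affected column, effort moves to an entry that was at least as large, so the domination is strict. At least one piece vanishes and none is created. ∎

*Proof of Theorem 3.1.* The set $\{B:B\succeq A\}$ is non-empty and compact. Choose $B$ in it to maximize $\|B\|^2$. By (F2) and the transitivity of domination, $B$ is maximal.

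Now let $A$ be any maximal allocation. Lemma A.1 gives (S1), which implies that no two generalists share a main task.

For (S2), choose a main task $k(i)$ for each generalist $i$. For distinct generalists, draw an arc $i\to i'$ when $r_{i,k(i')}>0$. By (S1), a directed cycle would satisfy the hypothesis of Lemma A.2, so there is none. Listing the generalists so that every arc points to an earlier one gives (S2).

In a staircase with $g\ge1$ generalists, agent $i_\ell$ gives no effort to the distinct tasks $k_{\ell+1},\dots,k_g$. It thus has at most $M-g+\ell$ pieces. Agent $i_1$ has at least two pieces, so $g\le M-1$. Specialists contribute at most $M$ roles, so there are at most $2M-1$ roles in total. The number of pieces is at most

$$N+\sum_{\ell=1}^g(M-g+\ell-1)\ \le\ N+\binom M2. \tag{1}$$

Under (H), strict domination weakly raises every task score and strictly raises one. It therefore strictly raises $R$, so optimal allocations are maximal.

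Finally, both lemmas transfer only sums and differences of existing entries. They preserve the grid $\frac1K\mathbb Z$, so the whole proof applies on that grid. ∎

### A.2 Proof of Theorem 3.2

*Part 1.* Necessity is part of Theorem 3.1. For sufficiency we use an exact penalty construction, which works for arbitrary budgets. Let $A$ be maximal. For an allocation $B$, define

$$z_{jm}=S_m(\mathbf b_j)-S_m(\mathbf a_j),\qquad P(B)=\sum_{j,m}\max\{z_{jm},0\},\qquad Q(B)=\sum_{j,m}\max\{-z_{jm},0\}.$$

Since $\sum_jz_{jN}=0$, we have $Q(B)=0$ exactly when $B\succeq A$. In that case maximality gives $P(B)=0$.

Subdivide the allocation polytope according to the order of the entries in each column, and then according to the signs of the $z_{jm}$. This gives finitely many polytopes on which $P$ and $Q$ are both affine. As $Q=0$ implies $P=0$, some $C\ge0$ satisfies $P\le CQ$ at all of their finitely many vertices. Hence $P\le CQ$ everywhere.

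Let $f(z)=z$ for $z\ge0$ and $f(z)=(C+1)z$ for $z<0$. Take $U$ to be the sum, and set

$$T_j(x)=\sum_{m=1}^Nf\bigl(S_m(x)-S_m(\mathbf a_j)\bigr).$$

Because $f$ is continuous and strictly increasing, $T_j$ is continuous, symmetric, non-decreasing and strictly Schur-convex. Moreover $R=P-(C+1)Q\le-Q\le0$, and $R(B)=0$ exactly when $B\succeq A$.

*Part 2.* Put $\epsilon_\ell=\frac12M^{1-\ell}$. For $\ell=1,\dots,M-1$, let row $\ell$ of $A$ be

$$(\underbrace{\epsilon_\ell,\dots,\epsilon_\ell}_{\ell},\ 1-\ell\epsilon_\ell,\ 0,\dots,0).$$

Row 1 is $(\frac12,\frac12,0,\dots,0)$, and $\ell\epsilon_\ell<\epsilon_{\ell-1}\le\frac12$ for $\ell\ge2$. Make the other agents specialists, with at least one on every task if $N\ge2M-1$. Then $A$ has the stated numbers of generalists, pieces and roles.

We show that every $B\succeq A$ is a row permutation of $A$. Then $A$ is maximal, and part 1 completes the proof.

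If $A$ has $n_j$ specialists on task $j$, then $S_{n_j}(\mathbf b_j)\ge n_j$, so $B$ has at least that many. By (F1), we may delete these rows from both matrices, leaving $M-1$ rows.

For each $\ell\ge2$, column $\ell+1$ of $B$ has an entry of size at least $1-\ell\epsilon_\ell>\frac12$. These entries lie in distinct rows, and we label the corresponding row $\ell$. It has at most $\ell\epsilon_\ell<\epsilon_{\ell-1}$ left for the other tasks. Columns 1 and 2 each need an entry of size at least $\frac12$, and only the remaining row has room. That row therefore equals row 1 of $A$.

Suppose that rows $1,\dots,\ell-1$ of $A$ and $B$ agree, and delete them. For each $j\le\ell$, what remains of $\mathbf a_j$ has maximum $\epsilon_\ell$. So what remains of $\mathbf b_j$ has an entry of size at least $\epsilon_\ell$. A row $m>\ell$ has less than $\epsilon_{m-1}\le\epsilon_\ell$ available, so this entry lies in row $\ell$. Thus row $\ell$ of $B$ is entrywise at least row $\ell$ of $A$. Both sum to $1$, so they are equal, and the claim follows by induction.

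*Part 3.* Write $N=nM-1$, and first take $\eta=0$. At an optimum all task scores are equal. Indeed, a task scoring above the minimum has a piece, and spreading a small part of that piece over the other tasks in its row would raise the minimum.

Some column has sum $s<n$, so the common score is at most $T(p(s))<T(p(n))$. A task with $n$ specialists scores at least $T(p(n))$. Hence the compact set of allocations with at least $n$ specialists on some task contains no optimum. By continuity and compactness, this remains true for small $\eta>0$.

Every optimum then has at most $M(n-1)=N-M+1$ specialists. Theorem 3.1 gives equality. ∎

### A.3 Proof of Theorem 3.3

*Part 1.* Domination cannot lower $R$, so by Theorem 3.1 it suffices to consider staircases. Up to relabeling agents, each staircase lies in a face specified by the list $k_1,\dots,k_g$ and the number of specialists on each task. In this face, row $i_\ell$ ranges over the probability vectors that vanish on $k_{\ell+1},\dots,k_g$.

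There are $\sum_{g=0}^{M-1}M!/(M-g)!<2\,M!$ lists, and each has at most $(N+1)^{M-1}$ vectors of specialist counts. The dimension of the face is the sum over $\ell$ in (1), which is at most $\binom M2$.

For $M=2$, a staircase has at most one generalist. Its columns are therefore permutations of $p(s)$ and $p(N-s)$, and every $s\in[0,N]$ occurs. This gives the formula.

*Part 2.* Choose a staircase $B\succeq A$. For each $j$,

$$T_j(\mathbf b_j)-T_j(\mathbf a_j)\ \ge\ \mu\bigl(\|\mathbf b_j\|^2-\|\mathbf a_j\|^2\bigr)\ \ge\ 0.$$

Hence $R(B)-R(A)\ge\lambda\mu(\|B\|^2-\|A\|^2)$. The specialists alone give $\|B\|^2\ge N-M+1$, which proves both inequalities.

For the last claim, take $U(y)=\lambda\sum_jy_j$ and

$$T_j(x)=\mu\|x\|^2+2\mu\min\Bigl\{\sum_ix_i,\ N/M\Bigr\}.$$

Then $R\le3\lambda\mu N$, with equality when every task has $N/M$ specialists. For a homogeneous row $\mathbf c$, put $d=\sum_j\max\{c_j-1/M,0\}$. Since $\|\mathbf c\|^2\le1/M+2d$, its reward is

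$$\lambda\mu N\bigl(\|\mathbf c\|^2+2-2d\bigr)\ \le\ \lambda\mu N(2+1/M).$$

The uniform row attains this bound, so $\Delta R=\lambda\mu N(1-1/M)$. ∎

### A.4 Proof of Theorem 3.4

We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson, 1979). An instance consists of integers $z_1,\dots,z_{3N}\in(K/4,K/2)$ with sum $NK$, and asks for a partition into $N$ groups of sum $K$. We may assume $N\ge2$.

Put $w_j=z_j/K$, $\theta=N-\frac1{2K}>1$ and $\eta=\frac1{4KN}$. Use tasks $0,1,\dots,3N$, let $U$ be the sum, and set

$$T_0(x)=\theta\max\Bigl\{\sum_ix_i-N+1,\,0\Bigr\}+\eta\|x\|^2,\qquad T_j(x)=\min\{\max_ix_i,\,w_j\}+\eta\|x\|^2\quad(j\ge1).$$

Each first term is Schur-convex and non-decreasing, so (H) holds. Let $e$ be the total effort outside task 0, and let $F=\sum_{j\ge1}\min\{\max_ir_{ij},w_j\}\le e$. Then

$$R(A)=F+\theta\max\{1-e,0\}+\eta\|A\|^2.$$

The trivial allocation on task 0 earns $R_0=\theta+\eta N$. If $0<e\le1$, then $R(A)\le e+\theta(1-e)+\eta N<R_0$. If $e>1$, then $R(A)\le F+\eta N$. A homogeneous allocation has $F\le1<\theta$, so the trivial allocation on task 0 is the unique best homogeneous one.

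If the partition exists, assign each group to one agent, which gives effort $w_j$ to each task $j$ in its group. Then $R(A)\ge N>R_0$, so $\Delta R>0$.

If it does not exist, take any $A$ and assign each task $j\ge1$ to an agent maximizing $r_{ij}$. Let $W_i$ be the sum of the $w_j$ assigned to agent $i$. The $W_i$ are multiples of $1/K$ with sum $N$, and they are not all equal to $1$. Thus some $W_i\le1-1/K$, and

$$F\ \le\ \sum_i\min\{1,W_i\}\ \le\ N-1/K\ <\ \theta.$$

No allocation earns more than $R_0$, so $\Delta R=0$. ∎

### A.5 Proof of Theorem 3.5

*Upper bound.* Group the agents by the budget intervals $[1,2],(2,4],\dots,(2^{L-1},2^L]$. An optimal allocation is maximal, and by (F1) so is its restriction to each group. Within a group, Lemma A.1 applies to every ordered pair of generalists. The proof of Theorem 3.1 then gives at most $M-1$ generalists per group.

*Sharpness.* The case $L=1$ is Theorem 3.2. For $L\ge2$, put $\gamma=\rho^{1/(L-1)}>2$ and fix $\alpha\in(1/\gamma,1/2)$. For $t=1,\dots,L$, create a group of $M-1$ agents with budget $\gamma^{L-t}$. In $A$, the $j$th agent of each group gives a fraction $1-\alpha$ of its budget to task $j$, and the rest to task $M$. All $(M-1)L$ agents are generalists.

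Let $B\succeq A$, and let $\beta$ be the budget of group 1. Every other budget is at most $\beta/\gamma<\alpha\beta$. For each $j<M$, column $j$ of $B$ has an entry of size at least $(1-\alpha)\beta>\beta/2$. These entries must occupy the $M-1$ rows of group 1, one in each.

It follows that the entries of $\mathbf b_M$ are at most $\alpha\beta$ in group 1, and strictly smaller than $\alpha\beta$ elsewhere. But $S_{M-1}(\mathbf b_M)\ge(M-1)\alpha\beta$, so every agent of group 1 gives exactly $\alpha\beta$ to task $M$. Thus $B$ agrees with $A$ on group 1, up to the order of rows.

Delete this group using (F1) and repeat. We find that $B$ is a row permutation of $A$. Hence $A$ is maximal, and the construction in part 1 of Appendix A.2 supplies the reward. ∎

### A.6 Proof of Theorem 4.1

Fix a block. By (F1), domination within the block implies domination of the whole matrix.

*Validity.* A merge of two pieces ends the phase. Until the phase ends, marked pieces can only grow and unmarked pieces can only shrink. Each marked piece therefore remains a largest piece of its column.

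In step 2, the $M$ rows hold at most $M$ marks, so each holds exactly one. Each row also has an unmarked piece, so the arcs exist and contain a cycle. This cycle satisfies the hypothesis of Lemma A.2, with $k_m$ the column of the mark in row $i_m$.

Step 4 moves whole pieces and transfers $\delta\le v$ to a largest piece of column $k$. Step 5 is Case 1 of Lemma A.1. Every move thus produces a dominating allocation, and none increases the number of pieces.

*Number of phases.* A phase ending in step 2 or 5 removes a piece, which can happen at most $M^2$ times.

Suppose a phase ends in step 4 without making $i'$ a specialist. The first piece $w$ that was not moved satisfies $w\le\delta$ and $\delta+w>v$. Hence $\delta>v/2\ge1/(2M)$, and the maximum of column $k$ rises by $\delta$. The sum of the column maxima never decreases and is at most $M$, so there are at most $2M^2$ such phases. The block therefore needs $O(M^2)$ phases.

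*Length of a phase.* Every move except the last is a trade in step 5. There, row $i'$ keeps the mark of column $k$, so a row that has a mark continues to have one. At most $M$ rows therefore serve as $i$, each for one consecutive run of moves.

During a run, the size of the largest piece in row $i$ strictly increases with each move, because the row receives $u>v$. Its pieces are unmarked and cannot grow, so no piece serves as $v$ twice. A run thus has at most $M^2$ moves, and a phase has $O(M^3)$.

Each block takes $O(M^5)$ moves and creates a specialist, so there are at most $N$ blocks. Each move, including any marking, takes $O(M^2)$ operations. Entries are only added and subtracted, so common denominators are preserved. ∎

## B Limitations and Open Questions

**Theoretical scope.** The results concern optimal effort allocations. In an embodied environment, the dynamics may make a dominating allocation unreachable, and a learning algorithm need not find it. We make no claim about either issue.

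**Open questions.**

1. The example with $N+\binom M2$ pieces uses task-dependent aggregators. How many pieces can be needed when all tasks share one aggregator?
2. Algorithm 1 reaches $M-1$ generalists, but its output need not be maximal. What is the complexity of recognizing maximal allocations?
3. What structure do optimal teams have when some tasks are Schur-convex and others are Schur-concave?
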